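# Analyzing Divide-and-Conquer Ordinal Ranking via a Clipped Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordinal ranking models can be trained at scale by expanding the data into binary examples, fitting a lasso logistic regression on each of $M$ blocks, and averaging the de-biased fits with inverse variance weights. The main theorem of Tang, Chaudhuri, Bagherjeiran and Zhou says that this estimator is consistent and has the same normal limit as the full-data estimator. We give a short, self-contained proof. The weighted contribution of a block stays bounded however far its fit is from the truth. It therefore suffices to control a clipped distance to the truth, which one convexity inequality does. No limit theorem for the local fits or the full-data estimator is needed beforehand. With $N$ instances, the proof covers unequal blocks, $M=o(\sqrt N)$ and penalties $\lambda=o(N^{-1/4})$, and both rates are sharp. We also show that the inverse-information covariance, which is correct for independent binary labels, must be replaced by a sandwich covariance when several labels come from one ordinal response.

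## KEYWORDS

Ordinal Ranking, Logistic Regression, Divide-and-Conquer, Asymptotic Normality

## 1 INTRODUCTION

Ratings, risk grades and stages of an advertising funnel are outcomes with a natural order. A ranker for $K$ such levels can be obtained from one binary classifier, at the price of $K-1$ training rows per instance [7]. To fit that classifier on a cluster, Tang et al. [11] proposed the robust inverse variance weighted average (**RIVWA**). Their Theorem 5.2 states that it loses nothing asymptotically against the benchmark trained on the undivided data.

Their argument first obtains a normal limit for each de-biased local fit and then combines the blocks. This raises the question of whether the local theory is needed at all. We show that it is not.

Our contributions are as follows.

- We prove the theorem from one deterministic lemma, Markov's inequality and the classical central limit theorem. The single-block theorem and the limit law of the benchmark both follow by setting $M=1$.
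- The same argument bounds the distance between RIVWA and the benchmark by $O_p(M/N+\lambda^2)$. A growing number of blocks requires no extra step.
- We prove the covariance formula of [11] in the model where the expanded loss is a negative log likelihood, and give the correct formula for dependent expanded labels.

The theorems of [11] refer to conditions in an appendix. Neither that appendix nor the appendix of its predecessor [12] was available to us. We therefore state standard conditions explicitly, and cannot match them word for word with the originals. Our comparisons with these two papers rest on their main texts.

## 2 RELATED WORK

The closest analysis is that of Tang, Zhou and Song [12], on which [11] bases its proofs. For fixed $M$, it establishes asymptotic normality of each de-biased lasso estimator, starting from the Karush–Kuhn–Tucker conditions as in [14], and then merges the estimators. A textbook version of this route takes a root-$n$ rate for the lasso from convex argmin theory [6, 10] and applies Le Cam's one-step theorem [15, Section 5.7] in every block. It then uses Slutsky's lemma and compares the answer with the separately derived law of the maximum likelihood estimator. These blockwise limits do not control a growing number of blocks.

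For unpenalized local estimates, the corresponding combination is

$$\text{IVWA:}\quad \Big(\sum_m\hat H_m\Big)^{-1}\sum_m\hat H_m\hat\theta_m,$$

where $\hat H_m$ is the local Hessian. Lin and Xi [9] prove its equivalence to the full-data estimator. Zhu, Li and Wang [17] split its error into a variance term and a remainder of order $M/N$, and so reach $M=o(\sqrt N)$. They treat general losses, assuming a compact parameter space and identifiability uniformly over blocks. Our identity (3) is a decomposition of the same kind. For simple averaging, Zhang, Duchi and Wainwright [16] expand each local estimator on a good event, and control its complement through higher moments and compactness.

Our tools are classical. Moving along a segment toward a convex minimizer is a device used by Hjort and Pollard [3] and, for the lasso, by van de Geer [13]. The quadratic Newton remainder underlies all one-step estimators, and Bach [1] developed global Taylor inequalities for the logistic loss. What we add is the observation that the *Hessian-weighted* remainder is bounded on the whole parameter space. The clipped bound supplied by convexity can then be used as it stands, without ever showing that a local fit is near the truth.

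## 3 THE EXPANDED BINARY PROBLEM

Fix the feature dimension $D$ and the number of levels $K$. The reduction of [7], with absolute cost, replaces $(x_i,y_i)$ by the group of rows

$$x_i^k=(x_i^\top,e_k^\top)^\top,\qquad y_i^k=1[k<y_i],\qquad k=1,\dots,K-1.$$

There are $\tilde N=(K-1)N$ rows, of dimension $\tilde D=D+K-1$. Write $\sigma(t)=1/(1+e^{-t})$, and let $\theta_0$ be the target coefficient.

In [11], the logistic loss of these rows is treated as a negative log likelihood with sample size $\tilde N$. This is exact in the **binary logistic model**: given the features, the $\tilde N$ labels are independent with means $\sigma(x_i^{k\top}\theta_0)$. Labels derived from one ordinal response are dependent. To cover both situations, we allow any joint law for the binary labels within a group.

## 4 THE DIVIDE-AND-CONQUER ESTIMATOR

Divide the groups into $M$ blocks. Block $m$ has rows $(x_{m,l},y_{m,l})$, $l=1,\dots,\tilde n_m$, and design matrix $X_m$. Its objective, score and Hessian are

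$$
\begin{aligned}
Q_m(\theta)&=\sum_l\{\log(1+e^{x_{m,l}^\top\theta})-y_{m,l}x_{m,l}^\top\theta\}+\tilde n_m\lambda\|\theta\|_1,\\
S_m(\theta)&=\sum_l x_{m,l}\{y_{m,l}-\sigma(x_{m,l}^\top\theta)\},\\
H_m(\theta)&=\sum_l\sigma'(x_{m,l}^\top\theta)\,x_{m,l}x_{m,l}^\top .
\end{aligned}
$$

For $\lambda>0$, the function $Q_m$ is coercive and has a minimizer $\hat\theta_m$. Put $\hat H_m=H_m(\hat\theta_m)$ and $\hat H=\sum_m\hat H_m$. The de-biased fits and the RIVWA estimator are

$$\hat\theta_m^c=\hat\theta_m+\hat H_m^{-1}S_m(\hat\theta_m),\qquad \hat\theta=\hat H^{-1}\sum_m\hat H_m\hat\theta_m^c.\tag{1}$$

The benchmark $\hat\theta_{BM}$ minimizes the unpenalized loss on all rows.

Let $S=\sum_mS_m(\theta_0)$ and $H=\sum_mH_m(\theta_0)$. The matrix $H$ is called $\Sigma^{-1}(\theta_0)$ in [11]. Define the remainder

$$R_m(\theta)=S_m(\theta)-S_m(\theta_0)+H_m(\theta)(\theta-\theta_0).\tag{2}$$

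The local inverses in (1) cancel against the weights, leaving the exact identity

$$\hat H(\hat\theta-\theta_0)=S+\sum_mR_m(\hat\theta_m).\tag{3}$$

## 5 THEORETICAL RESULTS

We state the single-block result and then the main theorem, numbered as in [11]. Conditions (C1)–(C3) of the Appendix ask for independent instances with centered scores, bounded average third moments, and nondegenerate information in each block. Both $M$ and $\lambda$ may depend on $N$.

**Theorem 5.1.** *Assume (C1)–(C3). If $\tilde n_m\to\infty$ and $\lambda=o(\tilde n_m^{-1/4})$, then $\hat\theta_m^c\xrightarrow{p}\theta_0$. In the binary logistic model,*

$$H_m(\theta_0)^{1/2}(\hat\theta_m^c-\theta_0)\xrightarrow{d}\mathcal N(0,I).$$

*For dependent labels, part (c) below holds for $\hat\theta_m^c$, with $\tilde n_m,H_m(\theta_0),S_m(\theta_0)$ in place of $\tilde N,H,S$.*

**Theorem 5.2.** *Assume (C1)–(C3) and $\eta:=M/N+\lambda^2\to0$. The benchmark exists with probability tending to one, both estimators are consistent for $\theta_0$, and*

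$$\hat\theta-\theta_0=H^{-1}S+O_p(\eta),\qquad \hat\theta_{BM}-\theta_0=H^{-1}S+O_p(1/N).\tag{4}$$

*If $M=o(\sqrt N)$ and $\lambda=o(N^{-1/4})$, then:*

*(a) $\sqrt{\tilde N}(\hat\theta-\hat\theta_{BM})\xrightarrow{p}0$.*

*(b) In the binary logistic model, $H^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I)$.*

*(c) For any dependence within groups, if $H/\tilde N\xrightarrow{p}J$ and $\operatorname{Cov}(S)/\tilde N\to\Omega$ for constant matrices $J,\Omega$, then*

$$\sqrt{\tilde N}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,J^{-1}\Omega J^{-1}).$$

*Parts (b) and (c) also hold for $\hat\theta_{BM}$.*

Part (a) is the claim that dividing the data costs nothing asymptotically. Part (b) is the normal limit of [11] with its scaling made consistent: the printed formula has a factor $\sqrt{\tilde N}$ while leaving $H$ unnormalized. When $H/\tilde N\to J$, part (b) reads $\sqrt{\tilde N}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,J^{-1})$. Part (c) has the usual sandwich form [4, 8]. The proofs are in Appendix B.

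## 6 EXAMPLES

Two examples show that the restrictions in Theorem 5.2 are needed. Neither is used in its proof.

### 6.1 Dependent Expanded Labels

Take i.i.d. instances with $K=3$, where $x_i$ is a uniform random sign and $y_i$ is independently uniform on $\{1,2,3\}$. The cumulative logit model holds with $\theta_0=(0,\log2,-\log2)$, and $J=\operatorname{diag}(2/9,1/9,1/9)$.

Instance $i$ contributes $x_i(y_i-2)$ to the first coordinate of $S$. This has variance $2/3$, so $\Omega_{11}=1/3$. By (c), the slope has limiting variance $27/4$ under either estimator, whereas $(J^{-1})_{11}=9/2$. Thus the inverse-information formula fails for these ordinal data, although equivalence with the benchmark holds.

### 6.2 Number of Blocks and Size of the Penalty

Take $K=2$, an intercept only, equal blocks of size $n$, and i.i.d. binary labels with mean $p\in(1/2,1)$. Put $v=p(1-p)$, and suppose $M/\sqrt N\to a$ and $\lambda^2\sqrt N\to b$, with $a,b$ finite.

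By Hoeffding's inequality, the block means $\bar y_m$ tend to $p$ uniformly in probability. With probability tending to one, the lasso fits therefore satisfy $\sigma(\hat\theta_m)=\bar y_m-\lambda$. Then $R_m(\hat\theta_m)=n\,h(\bar y_m-\lambda)$, where

$$h(q)=p-q+q(1-q)(\operatorname{logit}q-\theta_0)=\Big\{\frac{1-2p}{2v}+o(1)\Big\}(q-p)^2\quad(q\to p).$$

Moreover,

$$\frac n{\sqrt N}\sum_m(\bar y_m-p-\lambda)^2=\frac n{\sqrt N}\sum_m(\bar y_m-p)^2-\frac{2\lambda S}{\sqrt N}+\lambda^2\sqrt N\xrightarrow{p}av+b,$$

because the first term on the right has mean $vM/\sqrt N$ and variance $O(M/N)$. Since $\hat H/N\xrightarrow{p}v$, equations (3) and (4) give

$$\sqrt N(\hat\theta-\hat\theta_{BM})\xrightarrow{p}\frac{(1-2p)(av+b)}{2v^2}.$$

The limit is nonzero unless $a=b=0$. Neither $o(\sqrt N)$ nor $o(N^{-1/4})$ can be relaxed to the corresponding $O(\cdot)$.

## 7 DISCUSSION

The proof rests on a simple feature of logistic regression. As a fitted linear predictor $t$ grows, its weight $\sigma'(t)$ decays fast enough to keep $t\sigma'(t)$ bounded. A badly fitted block therefore has limited influence on the weighted sum, and needs no separate probabilistic treatment.

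As in [11], $D$ and $K$ are fixed, and our constants depend on them. Growing dimension, and classes so rare that the information in a block degenerates, lie outside the result.

## APPENDIX

### A Conditions

Unmarked norms are Euclidean or operator norms. The vector $\theta_0$ and the constants $B,\kappa>0$ are fixed. The partition and $\lambda$ are nonrandom. Features may be fixed or random.

**(C1)** The $N$ groups are independent, and each group score $s_i=\sum_kx_i^k\{y_i^k-\sigma(x_i^{k\top}\theta_0)\}$ has mean zero.

**(C2)** The bounds $\sum_l\|x_{m,l}\|^3\le B\tilde n_m$, $m=1,\dots,M$, hold in expectation, and hold simultaneously with probability tending to one.

**(C3)** With probability tending to one, $H_m(\theta_0)\succeq2\kappa\tilde n_mI$ for all $m$.

Under (C3), each $X_m$ has full column rank, so the inverses in (1) exist. Estimators may be defined arbitrarily where they do not exist.

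Conditions (C2) and (C3) hold in the usual settings:

- **Bounded designs.** Suppose $\|x_{m,l}\|\le A$ and $X_m^\top X_m\succeq c\tilde n_mI$ with $c>0$. Every weight in $H_m(\theta_0)$ is then at least $\sigma'(A\|\theta_0\|)$.
- **I.i.d. features with nonsingular covariance.** For a fixed number of growing blocks, a third moment suffices by the law of large numbers. For $M=o(\sqrt N)$ equal blocks, a sixth moment suffices: by Chebyshev's inequality, each block fails with probability $O(M/N)$.

### B Proofs

Define the clipped distance

$$\delta(\theta)=\min\{\|\theta-\theta_0\|,\rho\},\qquad\rho=\kappa/B.$$

Below, $C$ denotes constants depending only on $B,\kappa,D,K,\theta_0$.

**Lemma B.1.** *Suppose block $m$ satisfies the inequalities in (C2) and (C3), and let $\lambda\ge0$. For every $\theta\in\mathbb R^{\tilde D}$,*

$$\|H_m(\theta)-H_m(\theta_0)\|\le C\tilde n_m\delta(\theta),\qquad\|R_m(\theta)\|\le C\tilde n_m\delta(\theta)^2.\tag{5}$$

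*If $Q_m(\theta)\le Q_m(\theta_0)$, then also*

$$\delta(\theta)\le\frac2\kappa\Big(\frac{\|S_m(\theta_0)\|}{\tilde n_m}+\lambda\sqrt{\tilde D}\Big).\tag{6}$$

*Proof.* Write $u=\theta-\theta_0$ and $\delta=\delta(\theta)$. Since $|\sigma''|\le1$, the map $H_m$ is Lipschitz with constant $\sum_l\|x_{m,l}\|^3\le B\tilde n_m$. This gives (5) when $\|u\|\le\rho$, because

$$R_m(\theta)=\int_0^1\{H_m(\theta)-H_m(\theta_0+tu)\}u\,dt.$$

When $\|u\|>\rho$, we have $\delta=\rho$, so it suffices to bound $\|H_m\|$ and $\|R_m\|$ everywhere by $C\tilde n_m$. First, $\|H_m\|\le\sum_l\|x_{m,l}\|^2$. Next, with $t_l=x_{m,l}^\top\theta$ and $a_l=x_{m,l}^\top\theta_0$,

$$R_m(\theta)=\sum_lx_{m,l}\{\sigma(a_l)-\sigma(t_l)+\sigma'(t_l)(t_l-a_l)\}.$$

Since $\sigma'(t)\le e^{-|t|}$, the expression in braces has absolute value at most $2+\|x_{m,l}\|\|\theta_0\|$. Both $\sum_l\|x_{m,l}\|$ and $\sum_l\|x_{m,l}\|^2$ are at most $(1+B)\tilde n_m$, which proves (5).

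For (6), let $\theta'$ be the point of the segment $[\theta_0,\theta]$ at distance $\delta$ from $\theta_0$. The Lipschitz bound and (C3) give $H_m\succeq\kappa\tilde n_mI$ on $[\theta_0,\theta']$. Convexity of $Q_m$, followed by Taylor's formula for its smooth part, yields

$$0\ge Q_m(\theta')-Q_m(\theta_0)\ge\tfrac12\kappa\tilde n_m\delta^2-\delta\|S_m(\theta_0)\|-\tilde n_m\lambda\sqrt{\tilde D}\,\delta.$$

This implies (6). ∎

**Proof of Theorem 5.2.** Work on the event where the inequalities in (C2) and (C3) hold. Its probability tends to one.

*The expansion.* By (C1) and the expectation bound in (C2), the unconditional second moments satisfy

$$E\|S_m(\theta_0)\|^2=\sum_{i\in\text{block }m}E\|s_i\|^2\le(K-1)\sum_lE\|x_{m,l}\|^2\le C\tilde n_m.$$

Likewise $S=O_p(\sqrt N)$. By (6) and Markov's inequality,

$$\varepsilon^2:=\frac1{\tilde N}\sum_m\tilde n_m\delta(\hat\theta_m)^2\le\frac C{\tilde N}\sum_m\frac{\|S_m(\theta_0)\|^2}{\tilde n_m}+C\lambda^2=O_p(\eta).$$

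Summing (5), with Cauchy–Schwarz for the first bound, gives

$$\|\hat H-H\|\le C\tilde N\varepsilon,\qquad\Big\|\sum_mR_m(\hat\theta_m)\Big\|\le C\tilde N\varepsilon^2.$$

As $H\succeq2\kappa\tilde NI$ and $\varepsilon\xrightarrow{p}0$, we have $\hat H^{-1}=O_p(1/N)$ and $\hat H^{-1}-H^{-1}=\hat H^{-1}(H-\hat H)H^{-1}=O_p(\sqrt\eta/N)$. Identity (3) becomes

$$\hat\theta-\theta_0=H^{-1}S+O_p\big(\sqrt{\eta/N}+\eta\big).$$

Since $\eta\ge1/N$, this is the first half of (4).

*The benchmark.* The inequalities in (C2) and (C3) add over blocks, so the lemma applies to the whole sample as one block with $\lambda=0$. The right side of (6) is then below $\rho$ with probability tending to one. In that case the set where the loss is at most its value at $\theta_0$ is compact, so a minimizer exists. It is unique by strict convexity. Its score vanishes, so it equals the estimator (1) for $M=1$ and $\lambda=0$. The preceding step used $\lambda>0$ only for existence, and therefore gives the second half of (4).

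*The limits.* Consistency follows from $H^{-1}S=O_p(N^{-1/2})$. The additional rate assumptions say that $\sqrt N\eta\to0$, so (4) gives (a).

For the rest we use Lyapunov's theorem: a sum of independent centered random vectors converges to $\mathcal N(0,V)$ if its covariance tends to $V$ and the sum of the third absolute moments tends to zero [15, Proposition 2.27].

For (b), condition on the features. The $\tilde N$ summands of $H^{-1/2}S$ are independent and centered, their total covariance is $I$, and their third moments sum to at most $B\tilde N(2\kappa\tilde N)^{-3/2}$. This bound is uniform over the designs under consideration, so $H^{-1/2}S\xrightarrow{d}\mathcal N(0,I)$ unconditionally.

For (c), the third moments of the vectors $s_i/\sqrt{\tilde N}$ sum to $O(N^{-1/2})$ by (C2). Hence $S/\sqrt{\tilde N}\xrightarrow{d}\mathcal N(0,\Omega)$.

In both cases, (4), the bounds $2\kappa\tilde NI\preceq H\preceq C\tilde NI$ and Slutsky's lemma give the stated limit for both estimators. ∎

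**Proof of Theorem 5.1.** Apply Theorem 5.2 to block $m$ alone. With one block, (1) gives $\hat\theta=\hat\theta_m^c$. ∎
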